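# The Capacity of a Gaussian Network of Noise-Observing Relays with a Shared Link and Receiver-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider a Gaussian network with a direct link, $K$ relays that reach the receiver digitally, and noiseless feedback from the receiver to the sender only. We determine its capacity when the relays observe independently corrupted copies of the receiver's noise, do not hear the sender, and share one link. The formula holds for every number of relays, power, set of gains and link rate. It also covers symmetric networks with separate links. For nonzero gains and link rate, the capacity lies strictly between the capacity without feedback and the cut-set bound. The optimal scheme combines Schalkwijk-Kailath signalling with repeated quantization of a running sum at each relay. When the relays instead hear the sender in independent noise and have separate links, the same scheme is optimal to first order in the relays' signal-to-noise ratios.**

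*Keywords- relay network; receiver-transmitter feedback; compress-and-forward; capacity.*

## I. INTRODUCTION

Cover and El Gamal showed that the cut-set bound is the capacity of a relay channel whose output is fed back to the relay [1]. Much less is known when the feedback reaches only the sender. Achievable rates for one relay were given in [2] and [3], and [3] includes a Schalkwijk-Kailath type scheme for the Gaussian case. Tebbi, Mirmohseni, Ahmadian Attari and Aref [4] treated two relays that exchange no information. In their scheme the sender uses the feedback to recover the relays' compression indices. Further schemes appear in [5] and [6]. These works leave open what the sender should best do with the indices, and how much capacity the feedback adds.

A basic class of relay channels, due to Ahlswede and Han [7], has a relay that observes the channel's noise or state rather than the sender. The cut-set bound is tight if the relay sees additive noise exactly [8]–[10]. Some discrete examples with capacity below that bound are solved in [11] and [12]. For the Gaussian channel with an imperfect observation and no feedback, El Gamal, Gohari and Nair gave upper bounds in [13]. Feedback was studied in [14] for a helper that knows the noise exactly and noncausally.

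In this paper we find the capacity of this Gaussian channel with receiver-transmitter feedback. We do so for any number of relays that share a digital link and whose observations are independent given the receiver's noise. To our knowledge, this is the first exact capacity for Gaussian relaying with such feedback that differs from both the no-feedback capacity and the cut-set bound. We also find the first-order capacity of the ordinary Gaussian network with weak relays and separate digital links.

In our scheme the sender follows Schalkwijk and Kailath [15], so successive blocks carry the same estimation error, suitably rescaled. What a relay loses by quantizing one block is therefore still useful later, and the relay quantizes it again. This is related to sequential coding for the CEO problem [16]. The converse uses auxiliary variables of the kind found in [13], the conditional rates of Oohama [17], and a new extremal inequality.

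Section II defines the model and Section III states the results. Section IV proves the coding theorem and the converse, and Section V concludes. The remaining proofs are in the appendices.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $h_G=\frac12\log 2\pi e$. We write $Y_i^j=(Y_i,\dots,Y_j)$ and $Y^j=Y_1^j$ for time sequences.

*Definition 1:* For input $X$, the receiver and the relays observe

$$Y_0=X+Z_0,\qquad Y_k=a_kX+c_kZ_0+Z_k,\quad k=1,\dots,K. \tag{1}$$

The noises are standard Gaussian and independent across nodes and time. Put $O=(Y_1,\dots,Y_K)$.

At time $i$, relay $k$ gives the receiver a symbol $J_{ki}$ from a finite set $\mathcal J_{ki}$, computed from $Y_k^i$. Let $J_k$ collect the symbols of relay $k$, and let $J=(J_1,\dots,J_K)$. The input $X_i$ is a function of the uniform message $W$ and of everything the receiver obtained before time $i$. It satisfies $\sum_i\mathbb EX_i^2\le nP$, where $P>0$.

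The network has *separate links* if $\sum_i\log|\mathcal J_{ki}|\le nR_k$ for each $k$. It has a *shared link* if $\sum_{k,i}\log|\mathcal J_{ki}|\le nR_\Sigma$. The capacity $C$ is the supremum of the rates at which $W$ can be decoded from $(Y_0^n,J)$ with vanishing error probability.

*Definition 2:* The network is *noise-observing* if $a_k=0$ and $c_k\ne0$ for all $k$.

*Definition 3:* Let $S_k=(a_k-c_k)^2P$. For $r\in[0,\infty)^K$, let $\Gamma(r)$ be the solution $\Gamma\ge1+P$ of

$$\Gamma=1+P+\sum_kS_kx_k,\qquad x_k=\frac{1-e^{-2r_k}}{1-e^{-2r_k}/\Gamma}. \tag{2}$$

The right side is nonincreasing in $\Gamma$, so the solution exists and is unique. It is continuous in $r$, it increases strictly in $r_k$ if $S_k>0$, and $\Gamma(0)=1+P$.

## III. MAIN RESULTS

*Theorem 1:* For any gains and separate links, the rate $\frac12\log\Gamma(r)$ is achievable if, for every $\mathcal A\subseteq\{1,\dots,K\}$,

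$$\sum_{k\in\mathcal A}R_k\ge\sum_{k\in\mathcal A}r_k+\frac12\log\frac{\Gamma}{\Gamma-\sum_{k\in\mathcal A}S_kx_k}. \tag{3}$$

*Theorem 2:* The capacity of a noise-observing network with a shared link is

$$C=\max_{r\ge0}\ \min\Big\{\tfrac12\log\Gamma(r),\ \ \tfrac12\log(1+P)+R_\Sigma-\sum_kr_k\Big\}. \tag{4}$$

*Corollary 1:* A noise-observing network with separate links has capacity (4), with $R_\Sigma=\sum_kR_k$, whenever a maximizer in (4) satisfies (3). This holds if all $c_k^2$ are equal and all $R_k$ are equal. In particular, for $K=1$ and $L=(1+P)(e^{2R_1}-1)$,

$$C=\frac12\log\Big(1+P+\frac{S_1L}{P+S_1+L}\Big). \tag{5}$$

*Remark 1:* Gaussian compress-and-forward without time sharing gives (5) with denominator $1+P+S_1+L$. Feedback removes the $1$. For general $K$, it replaces the usual factor $1-e^{-2r_k}$ by $x_k$.

*Remark 2:* After scaling, (5) covers the Gaussian Ahlswede–Han channel, in which the receiver's noise is a sum of two independent Gaussian terms and the relay sees one of them.

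*Theorem 3:* For a noise-observing network with a shared link and $R_\Sigma>0$, the capacity $C_{\rm nf}$ without feedback satisfies

$$C_{\rm nf}<C<\min\Big\{\tfrac12\log\big(1+P+\textstyle\sum_kS_k\big),\ \tfrac12\log(1+P)+R_\Sigma\Big\}.$$

The last expression is the cut-set bound.

*Theorem 4:* Let all $c_k=0$, so that the relays hear the sender in independent noise. Fix $K$, $P$ and separate link rates $R_k>0$. As $|a|\to0$,

$$C=\frac12\log(1+P)+\sum_k\frac{S_k}{2}\,\frac{1-e^{-2R_k}}{1+P-e^{-2R_k}}+O(|a|^4). \tag{6}$$

*Remark 3:* Gaussian compress-and-forward gives (6) with $1+P$ in each denominator, so it is strictly suboptimal at first order when feedback is available.

## IV. PROOFS

*Proof of Theorem 1:* We analyze a linear system with additive quantization noise and then realize it digitally. Relays with $r_k=0$ remain silent. For the others, put

$$w=\Gamma^{-1/2},\qquad d_k=e^{-r_k},\qquad\sigma_k^2=\frac1{(1-d_k^2)(1-w^2d_k^2)}.$$

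*The linear system:* Let $\Theta\sim\mathcal N(0,1)$. In steps $b=1,\dots,B$, set

$$X_b=\sqrt P\,w^{1-b}(\Theta-\hat\Theta_{b-1}),\qquad T_{kb}=wT_{k,b-1}+Y_{kb},\qquad\hat Y_{kb}=T_{kb}+Q_{kb}.$$

The $Q_{kb}$ and $T_{k0}$ are independent and centered, with variances $d_k^2\sigma_k^2$ and $d_k^2\sigma_k^2(1-d_k^2)$ respectively. The estimate $\hat\Theta_b$ is the best linear estimate of $\Theta$ from all $Y_0$ and $\hat Y_k$ through step $b$, with $\hat\Theta_0=0$.

With the conventions $\hat Y_{k0}=0$ and $Q_{k0}=-T_{k0}$, we have

$$\hat Y_{kb}-w\hat Y_{k,b-1}-c_kY_{0b}=(a_k-c_k)X_b+Z_{kb}+Q_{kb}-wQ_{k,b-1}.$$

Remove the known term in $\hat\Theta_{b-1}$ and apply the causal filter with impulse response $(wd_k^2)^j$, $j\ge0$. This invertible operation gives

$$(a_k-c_k)\sqrt P\,w^{1-b}\,\frac{1-(wd_k)^{2b}}{1-w^2d_k^2}\,\Theta+N_{kb}, \tag{7}$$

where $N_{kb}=wE_{k,b-1}+Z_{kb}+Q_{kb}$, $E_{kb}=d_k^2N_{kb}-Q_{kb}$ and $E_{k0}=T_{k0}$.

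Suppose that $E_{k,b-1}$ has variance $d_k^2\sigma_k^2(1-d_k^2)$ and is uncorrelated with $N_{k1},\dots,N_{k,b-1}$. Then $N_{kb}$ is uncorrelated with these variables and has variance $\sigma_k^2$. It follows that $\mathbb E[E_{kb}N_{kb}]=0$ and that $E_{kb}$ has the same variance as $E_{k,b-1}$. By induction, the noise in (7) is white.

The signal-to-noise ratio in (7) is thus $\Gamma^{b-1}S_kx_k(1-(wd_k)^{2b})^2$. The direct link contributes $\Gamma^{b-1}P$. The precision $\Lambda_b=1/\mathbb E(\Theta-\hat\Theta_b)^2$ equals one plus the sum of all these ratios through step $b$. By (2),

$$\Lambda_b/\Gamma^b\to1,\qquad\mathbb EX_b^2\to P. \tag{8}$$

Now predict $(\hat Y_{kb})_{k\in\mathcal A}$ linearly from the receiver's past, $Y_{0b}$ and the other $\hat Y_{kb}$. By (7), the error covariance is diagonal plus rank one. Its determinant tends to

$$\frac{\Gamma}{\Gamma-\sum_{k\in\mathcal A}S_kx_k}\prod_{k\in\mathcal A}\sigma_k^2. \tag{9}$$

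*Quantization:* Run $p$ coordinates in parallel, and let each relay use a lattice quantizer with fresh subtractive dither. The quantization error is uniform on the lattice cell and independent of all previously generated variables. By [18], lattices exist for which it has covariance $d_k^2\sigma_k^2I_p$ and entropy within $p\epsilon_p$ of the Gaussian value, where $\epsilon_p\to0$. All second moments above are unchanged.

Condition on the dithers and on the side information used in (9). The joint entropy of the lattice indices in $\mathcal A$ equals the differential entropy of $(\hat Y_{kb})_{k\in\mathcal A}$ given that side information, minus the log-volumes of the cells. By the Gaussian entropy bound, (9) and (3), it is at most

$$p\sum_{k\in\mathcal A}(R_k+\epsilon_p+\delta_b),\qquad\text{where }\delta_b\to0 .$$

*Random coding and encoding:* Assign to each message $pm$ independent standard Gaussian values of $\Theta$, and run $m$ copies of the $p$-dimensional system. Step $b$ becomes a block of $pm$ channel uses. At its end, relay $k$ sends a random bin number of its $m$ lattice indices, at a rate slightly above $R_k+\epsilon_p+\delta_b$.

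*Decoding at the receiver:* By Slepian–Wolf binning [19], the indices of each block are recovered with probability tending to one as $m\to\infty$. With correct indices, the copies form a memoryless channel from $\Theta\in\mathbb R^p$ to $\hat\Theta_B$. Its mutual information is at least $\frac p2\log\Lambda_B$. Hence any message rate below $\frac1{2B}\log\Lambda_B$ can be decoded.

*Decoding at the sender:* As in [4], the sender recovers the indices from the feedback. It then forms $\hat\Theta_b$. It falls silent if its energy would exceed $pm(1+\sum_b\mathbb EX_b^2)$, which has vanishing probability.

Fix a good realization of the codebook, dithers, initial states and bins. Let $p$ and $B$ grow, and append a vanishing fraction of idle channel uses to absorb the excess power and link rate. By (8), the rate tends to $\frac12\log\Gamma$. ∎

The converse rests on the following inequality, proved in Appendix A.

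*Lemma 1:* Consider one use of a noise-observing network. Let $X$ and $V$ be functions of a random variable $U$, with $\mathbb EX^2<\infty$. Assume that

1. $X$ is independent of $(Z_0,\dots,Z_K)$;
2. $U-O-Z_0$ is a Markov chain;
3. $Z_1,\dots,Z_K$ are conditionally independent given $(U,Z_0)$.

For every $r\ge0$ there are positive constants $\alpha,\mu_1,\dots,\mu_K$, depending only on $(P,c,r)$, such that

$$I(U;Y_0|V)\le I(U;O|V)+\tfrac12\log\Gamma(r)+\alpha(\mathbb EX^2-P)+\sum_k\mu_k\big(I(U;Z_k|Z_0)-r_k\big). \tag{10}$$

*Proof of Theorem 2:*

*Achievability:* The maximum in (4) is attained, since only $\sum_kr_k\le R_\Sigma$ matters. At a maximizer the two terms are equal: the first increases in each $r_k$, the second decreases, and the first is no larger at $r=0$. If $r=0$, the direct link suffices. Otherwise divide $R_\Sigma$ as

$$R_k=r_k+\frac{S_kx_k}{\sum_jS_jx_j}\cdot\frac12\log\frac{\Gamma}{1+P}. \tag{11}$$

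The function $t\mapsto-\log(1-t/\Gamma)$ is convex and vanishes at zero. So (3) holds and Theorem 1 applies.

*Converse:* Given a code, define

$$V_i=(J,Y_0^{i-1},O_{i+1}^n),\qquad U_i=(W,V_i),\qquad r_k=\tfrac1nH(J_k|Z_0^n).$$

The input $X_i$ is a function of $U_i$. Telescoping $I(W;J,Y_0^i,O_{i+1}^n)$ over $i$ gives, for any gains,

$$I(W;Y_0^n,J)=I(W;O^n)+\sum_i\big[I(U_i;Y_{0i}|V_i)-I(U_i;O_i|V_i)\big]. \tag{12}$$

In a noise-observing network, $I(W;O^n)=0$.

We check the hypotheses of Lemma 1 at time $i$. The first follows from causality. For the second, note that $U_i$ is in one-to-one correspondence with $(W,J,Z_0^{i-1},O_{i+1}^n)$. It is therefore a function of $O_i$ and of variables independent of $(Z_{0i},O_i)$.

For the third, condition on $(W,Z_0^i,O_{i+1}^n)$. The sequences $Y_k^i$ are then independent across $k$, and each $J_k$ is a function of its own sequence. Conditioning further on $J$ preserves this independence. The same observation gives

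$$I(U_i;Z_{ki}|Z_{0i})=I(J_k;Y_{ki}|Z_0^i,Y_{k,i+1}^n)=I(J_k;Y_{ki}|Z_0^n,Y_{k,i+1}^n),$$

and these terms sum to $nr_k$. Apply (10) with this $r$ at every time and sum. By (12) and the power constraint,

$$I(W;Y_0^n,J)\le\tfrac n2\log\Gamma(r). \tag{13}$$

Next, $W$ is independent of $(Z_0^n,J)$, and the chain rule gives $h(Y_0^n|W,J)=h(Z_0^n|J)$. The $J_k$ are independent given $Z_0^n$. Therefore

$$\begin{aligned}I(W;Y_0^n,J)&=h(Y_0^n|J)-nh_G+H(J)-H(J|Z_0^n)\\&\le h(Y_0^n)-nh_G+nR_\Sigma-n\sum_kr_k\\&\le n\Big[\tfrac12\log(1+P)+R_\Sigma-\sum_kr_k\Big].\end{aligned} \tag{14}$$

Fano's inequality, (13) and (14) prove the converse. ∎

*Proof of Corollary 1:* A code for separate links is also a code for the shared link, so the first claim follows from Theorems 1 and 2.

By (2), $r_k=\frac12\log\frac{1-x_k/\Gamma}{1-x_k}$, which is convex in $x_k$ for fixed $\Gamma$. In the symmetric case, replacing the $x_k$ by their average preserves $\Gamma$ and does not increase $\sum_kr_k$. So there is a symmetric maximizer, and (11) gives equal rates.

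For $K=1$, equality of the two terms in (4) reads $\Gamma-x_1=(1+P+L)(1-x_1)$. Substituting $\Gamma=1+P+S_1x_1$ gives $x_1=L/(P+S_1+L)$, which is (5). ∎

Theorems 3 and 4 are proved in Appendices B and C.

## V. CONCLUSION

We found the capacity with receiver-transmitter feedback of Gaussian noise-observing networks with a shared link, and of symmetric ones with separate links. The feedback strictly increases capacity in these networks whenever the link rate is positive. The same scheme is first-order optimal for weak relays that hear the sender in independent noise. We have not determined the exact capacity for arbitrary separate link rates, for relays that hear the sender, or for relays that transmit in the sender's band.

## APPENDIX A

### PROOF OF LEMMA 1

We move continuously from the receiver's output to a function of the relays' outputs, and bound the rate at which information about $U$ is lost. Differentiation along Gaussian paths is a classical method [20]–[22]. The path and the test variable below are specific to this problem. We may assume that the right side of (10) is finite.

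*Constants:* With $\Gamma$ and $x_k$ from (2), put

$$u=\frac1\Gamma,\quad d_k=e^{-r_k},\quad\lambda=\frac1{1+\sum_kc_k^2x_k},\quad\beta_k=\lambda uc_kx_k,\quad q_k=\lambda c_k-\beta_k,\quad\eta=\lambda^2\sum_kc_k^2x_k^2 .$$

Equation (2) gives $P=\lambda(1-u)/u$ and $d_k^2(1-ux_k)=1-x_k$. Hence

$$\begin{gathered}\sum\beta_kc_k=u(1-\lambda),\qquad\sum\beta_k^2=u^2\eta,\qquad\sum q_k\beta_k=u\big(\lambda(1-\lambda)-u\eta\big),\\ \zeta:=\sum q_k\beta_kd_k^2=u\big(\lambda(1-\lambda)-\eta\big)\ge0,\\ \sum q_k^2(1-d_k^2)=(1-u)\big(\lambda(1-\lambda)-u\eta\big).\end{gathered} \tag{15}$$

Set $\omega=\lambda+\zeta$ and $\kappa=\lambda-\zeta$. Then

$$\kappa_0:=\kappa-\sum\beta_k^2d_k^2=\lambda\Big(1-\sum\beta_kc_kd_k^2\Big)>0.$$

*The path:* Let $G_0,\dots,G_K$ be new independent standard Gaussian variables. For $s\ge0$, define

$$T=\sum\beta_kY_k,\qquad\Xi=\sqrt{\kappa_0}\,G_0+\sum\beta_kd_kG_k,\qquad A_s=Y_0+sT+\sqrt s\,\Xi .$$

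Thus $\mathbb E\Xi^2=\kappa$. Let $I(s)=I(U;A_s|V)$. Then $I(0)=I(U;Y_0|V)$. Since $A_s$ is a function of $O$ and $Y_0+\sqrt s\,\Xi$,

$$I(s)\le I(U;O|V)+\tfrac12\log\Big(1+\frac{1+\mathbb EX^2}{\kappa s}\Big). \tag{16}$$

*The derivative:* The variable $N=Z_0-\sum c_kZ_k$ is independent of $O$, and by hypothesis 2 it is independent of $(U,O)$. Moreover, $Z_0$ is a linear function of $O$ plus $N/(1+|c|^2)$. So, given $U$ or $V$, the variable $A_s$ has an independent Gaussian summand of variance $1/(1+|c|^2)$.

Let $\xi_U$ and $\xi_V$ be the scores of the two conditional densities of $A_s$, that is, their logarithmic derivatives evaluated at $A_s$. Gaussian integration by parts gives

$$\mathbb E[N|A_s,U]=-\xi_U,\qquad\mathbb E[G_k|A_s,U]=-\sqrt s\,\beta_kd_k\,\xi_U\ \ (k\ge1),\qquad\mathbb E[\Xi|A_s,U]=-\sqrt s\,\kappa\,\xi_U,$$

and likewise for $V$. The negative logarithm of either density has second derivative at most $1+|c|^2$. Bounding entropy by cross-entropy therefore gives, for every square-integrable $B$,

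$$h(A_s+B|V)\le h(A_s|V)-\mathbb E[\xi_VB]+\tfrac12(1+|c|^2)\,\mathbb EB^2, \tag{17}$$

and likewise for $U$.

Apply (17) in both directions between two values of $s$. It shows that both conditional entropies are continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, and it identifies their derivatives. With $\Delta=\xi_U-\xi_V$, for almost every $s$,

$$I'(s)=\mathbb E\Big[\Delta\Big(T+\frac{\Xi}{2\sqrt s}\Big)\Big]=\mathbb E[\Delta T]-\frac\kappa2\,\mathbb E\Delta^2. \tag{18}$$

Here we used $\mathbb E[\Delta|A_s,V]=0$, which implies $\mathbb E[\Delta\xi_U]=\mathbb E\Delta^2$. It also implies $\mathbb E[\Delta A_s]=0$, or equivalently

$$\mathbb E[\Delta(Y_0-T)]=-(1+s)\,\mathbb E[\Delta T]+s\kappa\,\mathbb E\Delta^2 .$$

*The test variable:* Define

$$\begin{aligned}\tilde F&=Y_0-T-\lambda N-\sqrt s\sum q_kd_kG_k\\&=X+(1-u)(1-\lambda)Z_0+\sum q_k\big(Z_k-\sqrt s\,d_kG_k\big),\\ F&=\tilde F-\frac{1-u}{1+us}A_s .\end{aligned}$$

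The preceding identities and $\kappa+\zeta=\lambda$ give

$$\mathbb E[\Delta F]=\mathbb E[\Delta\tilde F]=(1+s)\big(\lambda\,\mathbb E\Delta^2-\mathbb E[\Delta T]\big).$$

Let $M_k=\sqrt sZ_k+d_kG_k$ and $\mathcal H=(U,Z_0,G_0,M_1,\dots,M_K)$. Both $A_s$ and $\Delta$ are functions of $\mathcal H$. Using (18) and completing the square,

$$-I'(s)=\frac{\mathbb E[\Delta F]}{1+s}-\frac\omega2\,\mathbb E\Delta^2\le\frac{\mathbb E\big(\mathbb E[F|\mathcal H]\big)^2}{2\omega(1+s)^2}. \tag{19}$$

Equality requires $\mathbb E[F|\mathcal H]=\omega(1+s)\Delta$.

Since $Z_k-\sqrt s\,d_kG_k=(1+s)Z_k-\sqrt sM_k$, hypothesis 3 gives

$$\mathbb E\big(\mathbb E[F|\mathcal H]\big)^2=\mathbb EF^2-(1+s)^2\sum q_k^2m_k(s), \tag{20}$$

where $m_k(s)=\mathbb E\operatorname{Var}(Z_k|U,Z_0,M_k)$.

*Second moments:* Put $\nu=(1-\lambda)^2+\eta$, so that $1+P-\nu=\omega/u$. If $\mathbb EX^2=P$, hypothesis 1 and (15) give

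$$\begin{aligned}\mathbb EA_s^2&=(1+us)(1+P+u\nu s),\\ \mathbb E[\tilde FA_s]&=(1-u)(1+P+u\nu s),\\ \mathbb E\tilde F^2&=(1+s)\sum q_k^2d_k^2+(1-u)^2\nu+(1-u)\omega/u .\end{aligned}$$

Consequently

$$\mathbb EF^2=(1+s)\Big[\sum q_k^2d_k^2+\frac{\omega(1-u)}{1+us}\Big].$$

For general $\mathbb EX^2$, the correction is read off from the coefficient $u(1+s)/(1+us)$ of $X$ in $F$. Substituting in (19) and (20),

$$-I'(s)\le\frac{1-u}{2(1+s)(1+us)}+\frac{u^2(\mathbb EX^2-P)}{2\omega(1+us)^2}+\sum_k\frac{q_k^2}{2\omega}\Big(\frac{d_k^2}{1+s}-m_k(s)\Big). \tag{21}$$

*Integration:* Over $[0,\infty)$, the first term of (21) integrates to $\frac12\log\Gamma$ and the second to $u(\mathbb EX^2-P)/(2\omega)$.

By [20], the mutual information across a Gaussian channel is half the integral of the minimum mean square error over the signal-to-noise ratio. With $M_k$ taken at $s=t$, this gives

$$\int_0^tm_k(s)\,ds=2d_k^2\,I(Z_k;M_k|U,Z_0)\ge d_k^2\log\Big(1+\frac t{d_k^2}\Big)-2d_k^2\,I(U;Z_k|Z_0).$$

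Integrate (21) over $[0,t]$, use (16), and let $t\to\infty$. We obtain (10) with $\alpha=u/(2\omega)$ and $\mu_k=q_k^2d_k^2/\omega$. ∎

## APPENDIX B

### PROOF OF THEOREM 3

Since $R_\Sigma>0$ and the two terms in (4) agree at a maximizer, every maximizer is nonzero. Also $x_k<1$. These two facts give the upper inequality.

Suppose that codes without feedback attain $I(W;Y_0^n,J)/n\to C$. Along a subsequence, their vectors $(H(J_k|Z_0^n)/n)_k$ converge. By (13) and (14), the limit $r$ is a maximizer. So (14) is asymptotically tight, which implies

$$D\big(P_{Y_0^n}\,\|\,\mathcal N(0,1+P)^{\otimes n}\big)=o(n). \tag{22}$$

We show that (10), for this $r$, has a fixed slack on a positive fraction of the coordinates.

*A gap for independent Gaussian inputs:* For $\rho\in[0,\infty)^K$, let

$$g(\rho)=\tfrac12\log\Big(1+P+\sum S_k(1-e^{-2\rho_k})\Big),\qquad\ell(\rho)=\tfrac12\log\Gamma(r)+\sum\mu_k(\rho_k-r_k).$$

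Let $V$ consist of observations of the $Y_k$ in independent Gaussian noises, with $I(V;Z_k|Z_0)=\rho_k$. Take an independent $X\sim\mathcal N(0,P)$ and $U=(X,V)$. Then (10) reads $g(\rho)\le\ell(\rho)$.

Equality would require equality in (19) for almost every $s$. Correlating that condition with $X$ gives $\operatorname{Var}(A_s|V)=\omega(1+us)/u$. This is impossible, because the left side contains the term $s^2\operatorname{Var}(T|V)>0$. Thus $\ell-g$ is positive. It is also continuous and tends to infinity with $|\rho|$. Hence $\ell-g\ge2\gamma$ for some $\gamma>0$.

*The first inputs are nearly independent and Gaussian:* Without feedback, the derivation of (13) is valid for any ordering of the coordinates. Choose a uniformly random ordering, relabel, and average over it. Fix a small $\delta>0$, take $i\le\delta n$, and let $\Omega_i=(Y_0^{i-1},O^{i-1})$. By (22) and superadditivity of divergence from a product measure,

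$$\sum_{j\ge i}\mathbb E\,D\big(P_{Y_{0j}|\Omega_i}\|\mathcal N(0,1+P)\big)\le o(n)+I(X^n;\Omega_i)\le o(n)+\tfrac12(1+|c|^2)\sum_{j<i}\mathbb EX_j^2 .$$

Averaged over the ordering, the term $j=i$ is therefore $O(\delta)+o(1)$.

If $D(\pi*\mathcal N(0,1)\|\mathcal N(0,1+P))\to0$, then $\pi\to\mathcal N(0,P)$ weakly, by characteristic functions, and the second moments converge. In addition, the second moment of $\pi$ is bounded by an affine function of this divergence. So the conditional law of $X_i$ given $\Omega_i$ is close on average to $\mathcal N(0,P)$ in quadratic Wasserstein distance.

We can thus construct $\tilde X_i\sim\mathcal N(0,P)$ from $(X_i,\Omega_i)$ and private randomness, independent of $\Omega_i$, with $\mathbb E(X_i-\tilde X_i)^2\le\epsilon$ on average. Here $\epsilon$ is as small as we wish for small $\delta$ and large $n$. The variable $\tilde X_i$ is independent of $(V_i,Z_{0i})$.

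*The slack:* Drop the index $i$ and let $\rho_k=I(U;Z_k|Z_0)$. Hypothesis 2 gives $I(U;O|V)\ge I(U;Z_0|V)$. The argument for (17) also applies to $\tilde X+Z_0$. Hence, on average,

$$I(U;Y_0|V)-I(U;O|V)\le h(Y_0|V)-h(Z_0|V)\le h(\tilde X+Z_0|V)-h(Z_0|V)+O(\sqrt\epsilon).$$

By de Bruijn's identity and Stam's inequality [21], the last entropy difference is at most $\frac12\log(1+P\mathcal F)$, where $\mathcal F$ is the Fisher information of $Z_0$ given $V$. Hypothesis 3 and the Gaussian entropy bound give

$$\mathcal F\le\mathbb E\big(\mathbb E[N|Z_0,U]\big)^2=1+\sum c_k^2\,\mathbb E\big(\mathbb E[Z_k|Z_0,U]\big)^2\le1+\sum c_k^2(1-e^{-2\rho_k}).$$

So the $i$th term of (12) is at most $g(\rho)+O(\sqrt\epsilon)$, while $\mathbb EX_i^2=P+O(\sqrt\epsilon)$, both on average. For small $\delta$, each of the first $\delta n$ coordinates has average slack at least $\gamma$ in (10). Summing gives $C\le C-\delta\gamma$, a contradiction. ∎

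## APPENDIX C

### PROOF OF THEOREM 4

For achievability, take $r_k=R_k-a_k^2/2$. The logarithmic term in (3) is at most $\sum_{k\in\mathcal A}a_k^2/2$, so (3) holds. Expanding (2) gives the right side of (6).

For the converse, assume without loss of generality that $a_k\ge0$. Use $U_i$ and $V_i$ from (12). Put $\rho_{ki}=I(U_i;Z_{ki})$ for $0\le k\le K$, and let $\rho_k$ be its time average.

*Product structure:* Each value of $J_k$ corresponds to a cell of $\mathbb R^n$. Given $(W,J,Y_0^n)$, the input $X^n$ is fixed. The $Y_k^n$ are then independent, with laws $\mathcal N(a_kX^n,I)$ restricted to their cells. The same factorization shows that $Z_{0i},\dots,Z_{Ki}$ are independent given $U_i$.

Let $p_k$ be the Gaussian probability of the cell of relay $k$. Applying the chain rule backward in time to $Y_k^n$, and forward in time to $J_k$, gives

$$n\rho_k=\mathbb E[-\log p_k]=\sum_iH(J_{ki}|W,Y_0^i,J^{i-1})\le nR_k,\qquad k\ge1.$$

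The density of $(Y_0^n,J)$ given $W$ is the standard Gaussian density at $Y_0^n-X^n$ times $\prod_kp_k$. Hence

$$h(Y_0^n|W,J)-h(O^n|W,J)=nh_G+n\sum_{k\ge1}\rho_k-h(O^n|W).$$

By telescoping, the left side also equals $\sum_i[h(Y_{0i}|U_i)-h(O_i|U_i)]$. Comparing the two expressions gives $n\rho_0=h(O^n|W)-nKh_G$. Therefore

$$I(W;O^n)+n\rho_0\le\tfrac n2\log(1+P|a|^2). \tag{23}$$

*Recoupling the noises:* We change the joint law of the noises while keeping the relevant marginals, as in Sato's bound [23] and the transport argument of [24].

Let $G_0,\dots,G_K$ be jointly Gaussian, standard, and independent of $U_i$. Take $G_1,\dots,G_K$ independent and $\mathbb E[G_0G_k]=\theta_k\ge0$, with $|\theta|<1$. Given $U_i$, let $\tau_k$ be the increasing map from $\mathcal N(0,1)$ to the law of $Z_{ki}$. Use the noises $Z_k'=\tau_k(G_k)$ to form $Y_0'$ and $O'$. The laws of $(U_i,Y_0')$ and $(U_i,O')$ are the original ones. So, for any vector $\beta\ge0$, the $i$th term of (12) is at most

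$$I(U_i;Y_0'|O',V_i)\le\frac12\log\frac{\mathbb E(Y_0'-\beta\cdot O')^2}{1-|\theta|^2}+\rho_{0i}. \tag{24}$$

Write $\mathbb E_t$ for expectation over a standard Gaussian pair with correlation $t$. Gaussian covariance interpolation and Jensen's inequality give, for each value of $U_i$,

$$\operatorname{Cov}(Z_0',Z_k'|U_i)\ge\int_0^{\theta_k}\mathbb E_t[\tau_0'\tau_k']\,dt\ge\theta_k\exp\big(\mathbb E\log\tau_0'+\mathbb E\log\tau_k'\big).$$

Any singular parts of the increasing maps only add to the covariance. The average of $\mathbb E\log\tau_k'$ over $U_i$ is $-\rho_{ki}$. The product of the two conditional means has expectation $\mathbb E[Z_{0i}Z_{ki}]=0$. Hence $\mathbb E[Z_0'Z_k']\ge\theta_ke^{-\rho_{0i}-\rho_{ki}}$.

Combining (12), (23) and (24) with Jensen's and Fano's inequalities yields

$$e^{2C}\le\frac{1+P|a|^2}{1-|\theta|^2}\Big[1+P(1-\beta\cdot a)^2+|\beta|^2-\frac{2\sum_k\beta_k\theta_ke^{-R_k}}{\sqrt{1+P|a|^2}}\Big].$$

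Choose

$$\beta_k=\frac{P(1+P)a_k}{1+P-e^{-2R_k}},\qquad\theta_k=\frac{\beta_ke^{-R_k}}{1+P}.$$

Taking logarithms gives

$$2C\le\log(1+P)+\sum_kPa_k^2\Big(1-\frac P{1+P-e^{-2R_k}}\Big)+O(|a|^4),$$

which matches (6). ∎
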